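# A short proof of a maximum principle for a semivectorial bilevel optimal control problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Dempe and Mehlitz derived a Pontryagin-type optimality condition for a bilevel control problem in which the follower has controllable linear dynamics and several convex terminal objectives. Their proof passes through three surrogate problems and invokes a general maximum principle twice. We give a direct proof that invokes no maximum principle and no multiplier rule. Apart from textbook analysis, it uses only Ekeland's variational principle. We assume that the leader's dynamics, with the optimal control inserted, have an integrable Lipschitz constant near the optimal state. The original proof needs this assumption tacitly, and an example shows that the theorem is false without it. Under this assumption our proof covers all local optimal solutions, not only local $W_{1,1}$-minimizers.

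**Keywords** Bilevel Programming · Multiobjective Optimization · Optimal Control · Pontryagin Maximum Principle · Ekeland's Variational Principle

## 1 Introduction and notation

The subject of this note is the optimistic semivectorial bilevel optimal control problem

$$
\begin{aligned}
&F_0(x(T),y(T))\to\min_{x,u,y,v}\\
&\dot x(t)=G_0(t,x(t),u(t))\ \text{ a.e. on }[0,T],\qquad x(0)=x_0,\\
&K(x(T))\le 0,\qquad H(x(T))=0,\qquad (y,v)\in\Psi_{we}(x,u)
\end{aligned}
\tag{1}
$$

of Dempe and Mehlitz [4]. Here $\Psi_{we}(x,u)$ is the set of *weakly efficient* solutions of

$$
\begin{aligned}
&f(x(T),y(T))\to\min_{y,v}\\
&\dot y(t)=Ay(t)+Bv(t)+Mu(t)\ \text{ a.e. on }[0,T],\qquad y(0)=y_0,\\
&h(x(T),y(T))=0.
\end{aligned}
\tag{2}
$$

A feasible pair of (2) is weakly efficient if no feasible pair makes all components $f_1,\dots,f_k$ of $f$ strictly smaller. The standing assumptions are those of [4]:

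- $T>0$, $x_0$, $y_0$ and the matrices $A,B,M$ are fixed, and $(x,u,y,v)$ ranges over $E:=W^n_{1,1}\times L_1^p\times W^m_{1,1}\times L_1^q$,
- $F_0$, $G_0$, $K\colon\mathbb R^n\to\mathbb R^r$ and $H\colon\mathbb R^n\to\mathbb R^s$ are of class $C^1$,
- $f\colon\mathbb R^n\times\mathbb R^m\to\mathbb R^k$ and $h\colon\mathbb R^n\times\mathbb R^m\to\mathbb R^l$ are of class $C^2$,
- for every $a\in\mathbb R^n$, the functions $f_i(a,\cdot)$ are convex and $h(a,\cdot)$ is affine,
- the matrix $[B\mid AB\mid\dots\mid A^{m-1}B]$ has rank $m$.

*Local optimal solutions* of (1) refer to the norm of $E$. A *local $W_{1,1}$-minimizer* is optimal among all feasible points with nearby states, whatever their controls. In particular, it is a local optimal solution.

Our purpose is a simple proof of the Maximum Principle [4, Theorem 3.2] at a solution $(\hat x,\hat u,\hat y,\hat v)$. One hypothesis has to be made explicit:

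$$
\text{for some }\rho>0,\qquad \Lambda(t):=\max_{|\xi-\hat x(t)|\le\rho}|\nabla_xG_0(t,\xi,\hat u(t))|\quad\text{is integrable on }[0,T].
\tag{L}
$$

This holds automatically if $\hat u$ is essentially bounded or $G_0$ is affine in the control. It is not listed in [4]. However, for $C^1$ dynamics it is the Lipschitz hypothesis of Vinter's maximum principle [11, Section 6.2], on which the proof in [4] rests. Example 3.1 shows that the theorem fails if (L) is omitted.

The proof in [4], the only one known to us, scalarizes (2) and applies Vinter's theorem to the result. It then inserts the lower level optimality conditions into (1), turns weights and multipliers into state variables, and applies Vinter's theorem again. Three of the four resulting adjoint arcs are finally shown to vanish. We use controllability at the outset instead. The follower then simply chooses a point of $\mathbb R^m$, and those three arcs never appear.

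The remaining control problem is treated from first principles. Deriving maximum principles from Ekeland's principle goes back to Ekeland [6, 7] and Clarke [3], and our penalty function is the usual one. The closest proof we know is the one written out by Bourdin [2] for a problem with state constraints. It truncates the controls, differentiates along spike variations, proves convergence of the variation vectors and removes the truncation in a second limit. The elementary proofs of Dmitruk and Osmolovskii [5] and Korytowski [10] use packets of needle variations. The difficulties which measurable controls cause for that method are explained in [5, Remark 4].

We measure the distance between two controls by the $C^1$-distance of the vector fields they generate. The viewpoint that the vector field is the true variable is due to Gamkrelidze [8]. With this metric, a single estimate for a single adjoint arc replaces all the steps just listed, even for unbounded controls.

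Section 2 eliminates the lower level problem. Section 3 contains the estimate, the theorem and the example.

We write $|\cdot|$ for the Euclidean norm and its operator norm, $\mathbf e$ for the all-ones vector and $\mathbf e_1$ for the first unit vector. We put $\mathbb S^{k,+}:=\{z\in\mathbb R^k\mid z\ge0,\ z^\top\mathbf e=1\}$. The symbol $\nabla$ denotes a Jacobian. All function spaces are taken over $[0,T]$. On $W_{1,1}$ we use the norm $\|x\|_W:=|x(0)|+\|\dot x\|_1$, which is equivalent to the usual one and dominates $\|x\|_\infty$.

**Lemma 1.1** (*Ekeland's variational principle, cf. [6]*)
Let $J\ge0$ be a continuous function on a complete metric space, and let $J(\zeta_0)\le\varepsilon^2$ with $\varepsilon>0$. Then there is a point $\zeta$ with $\operatorname{dist}(\zeta,\zeta_0)\le\varepsilon$ which minimizes $J+\varepsilon\operatorname{dist}(\cdot,\zeta)$.

## 2 Elimination of the lower level problem

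Fix a local optimal solution $(\hat x,\hat u,\hat y,\hat v)$ of (1), and put $\hat a:=\hat x(T)$, $\hat b:=\hat y(T)$. The first lemma is Kalman's classical controllability argument.

**Lemma 2.1**
There is $c_0>0$ such that for all $u\in L_1^p$ and $b\in\mathbb R^m$ the system $\dot y=Ay+Bv+Mu$, $y(0)=y_0$, $y(T)=b$ has a solution $(y,v)$ with

$$
\|y-\hat y\|_W+\|v-\hat v\|_1\le c_0\big(\|u-\hat u\|_1+|b-\hat b|\big).
$$

*Proof* Let $Y(u,v)$ solve the differential equation with initial value $0$. The operator $Y$ is linear and bounded. Suppose that $\xi$ is orthogonal to the range of

$$
v\mapsto Y(0,v)(T)=\int_0^Te^{(T-t)A}Bv(t)\,dt .
$$

Then $\xi^\top e^{tA}B=0$ on $[0,T]$. Differentiation at $t=0$ gives $\xi^\top A^jB=0$ for all $j\ge 0$, so $\xi=0$. The displayed map is therefore onto and has a bounded linear right inverse $R\colon\mathbb R^m\to L_1^q$. Take $v:=\hat v+R\big(b-\hat b-Y(u-\hat u,0)(T)\big)$ and $y:=\hat y+Y(u-\hat u,v-\hat v)$. $\square$

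For $a\in\mathbb R^n$ and $w=(b,z,\lambda)\in\mathbb R^m\times\mathbb R^k\times\mathbb R^l$ put

$$
Q(a,w):=\nabla_yf(a,b)^\top z+\nabla_yh(a,b)^\top\lambda .
$$

The standard separation argument of convex vector optimization (cf. [9]) now describes $\Psi_{we}$.

**Lemma 2.2**
Let $(y,v)$ be feasible for (2) with parameter $(x,u)$, and put $a:=x(T)$, $b:=y(T)$. Then $(y,v)\in\Psi_{we}(x,u)$ if and only if $Q(a,b,z,\lambda)=0$ for some $z\in\mathbb S^{k,+}$ and $\lambda\in\mathbb R^l$.

*Proof* Let $N$ be the kernel of $\nabla_yh(a,b)$, so that $N^\perp$ is the range of $\nabla_yh(a,b)^\top$. By Lemma 2.1, the terminal states of the feasible pairs of (2) form exactly the set $b+N$.

If $Q(a,b,z,\lambda)=0$, the gradient of the convex function $z^\top f(a,\cdot)$ at $b$ lies in $N^\perp$. Hence $b$ minimizes this function on $b+N$, and no point of $b+N$ improves every $f_i$.

If there are no such $z$ and $\lambda$, the compact convex set $\{\nabla_yf(a,b)^\top z\mid z\in\mathbb S^{k,+}\}$ misses $N^\perp$. Strict separation gives $\xi\in N$ with $\nabla_yf_i(a,b)\xi<0$ for all $i$. Then $b+\varepsilon\xi$ improves every $f_i$ for small $\varepsilon>0$. $\square$

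Using Lemma 2.2, fix any $\hat z\in\mathbb S^{k,+}$ and $\hat\lambda\in\mathbb R^l$ such that $\hat w:=(\hat b,\hat z,\hat\lambda)$ satisfies $Q(\hat a,\hat w)=0$. We collect the objective and all terminal conditions in the $C^1$ mapping

$$
\Phi(a,w):=\big(F_0(a,b)-F_0(\hat a,\hat b),\ K(a),\ -z,\ Q(a,w),\ H(a),\ h(a,b),\ z^\top\mathbf e-1\big).
$$

Let $C$ be the closed cone of vectors whose first $1+r+k$ entries are non-positive and whose other entries vanish. Then $\Phi(\hat a,\hat w)\in C$. From here on, optimality is used only in the following form.

**Corollary 2.1**
There is $\varepsilon_0>0$ with the following property. If $\dot x=G_0(t,x,u)$, $x(0)=x_0$, and each of $\|x-\hat x\|_W$, $\|u-\hat u\|_1$, $|w-\hat w|$ is at most $\varepsilon_0$, then $\Phi(x(T),w)+\varepsilon\mathbf e_1\notin C$ for all $\varepsilon>0$.

*Proof* Suppose that this vector lies in $C$, and take $(y,v)$ from Lemma 2.1. By Lemma 2.2, the point $(x,u,y,v)$ is feasible for (1). It has a smaller objective value than $(\hat x,\hat u,\hat y,\hat v)$ and lies within distance $(2+2c_0)\varepsilon_0$ of it. For small $\varepsilon_0$ this is impossible. $\square$

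## 3 The maximum principle

Assume (L), and let $X_t$ be the closed ball of radius $\rho$ around $\hat x(t)$. Write $\|g\|_{C^1(X_t)}:=\max_{X_t}|g|+\max_{X_t}|\nabla g|$. For $\omega,\tilde\omega\in\mathbb R^p$ and $u,\tilde u\in L_1^p$ define

$$
\begin{aligned}
D(t,\omega,\tilde\omega)&:=|\omega-\tilde\omega|+\|G_0(t,\cdot,\omega)-G_0(t,\cdot,\tilde\omega)\|_{C^1(X_t)},\\
d(u,\tilde u)&:=\int_0^TD(t,u(t),\tilde u(t))\,dt .
\end{aligned}
$$

The function $D$ is continuous, and $D(t,\cdot,\cdot)$ is a metric for each $t$. Put

$$
c:=e^{1+\|\Lambda\|_1},\qquad\theta:=\min\{1,\rho/c,\varepsilon_0/c\},\qquad U:=\{u\in L_1^p\mid d(u,\hat u)\le\theta\}.
$$

The metric space $(U,d)$ is complete. Indeed, a Cauchy sequence $(u_j)$ is also Cauchy in $L_1^p$, so a subsequence $(u_{j_i})$ converges almost everywhere to some $u\in L_1^p$. Fatou's lemma gives $d(u,\tilde u)\le\liminf_id(u_{j_i},\tilde u)$ for every $\tilde u\in U$. The choices $\tilde u=\hat u$ and $\tilde u=u_j$ show that $u\in U$ and $d(u,u_j)\to0$.

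Below we often omit the argument $t$ of states and controls.

**Lemma 3.1**

1. For each $u\in U$ the problem $\dot x=G_0(t,x,u)$, $x(0)=x_0$ has a solution $x_u$ with $x_u(t)\in X_t$ for all $t$. These solutions satisfy $x_{\hat u}=\hat x$ and
$$
\|x_{\tilde u}-x_u\|_W\le c\,d(u,\tilde u).
\tag{3}
$$
2. Let $\phi\in W^n_{1,1}$ solve $-\dot\phi^\top=\phi^\top\nabla_xG_0(t,\hat x,\hat u)$, and put $\mathcal H(t,\omega):=\phi(t)^\top G_0(t,\hat x(t),\omega)$. There is a function $\chi$ with $\chi(\varepsilon)\to0$ as $\varepsilon\downarrow0$ such that
$$
\Big|\phi(T)^\top\big(x_{\tilde u}(T)-x_u(T)\big)-\int_0^T\big[\mathcal H(t,\tilde u)-\mathcal H(t,u)\big]dt\Big|\le\chi(\varepsilon)\,d(u,\tilde u)
\tag{4}
$$
whenever $d(u,\hat u)$ and $d(\tilde u,\hat u)$ are at most $\varepsilon\le\theta$.

*Proof* 1. Let $\pi_t$ be the metric projection onto $X_t$. The field $\xi\mapsto G_0(t,\pi_t(\xi),u)$ has the global Lipschitz constant $\Lambda_u(t):=\Lambda(t)+D(t,u,\hat u)$, and $\|\Lambda_u\|_1\le\|\Lambda\|_1+1$. At $\xi=\hat x(t)$ it is bounded by the integrable function $|\dot{\hat x}|+D(t,u,\hat u)$. So it has a unique trajectory $x_u$ on $[0,T]$ starting at $x_0$, and $x_{\hat u}=\hat x$. Moreover,

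$$
|\dot x_{\tilde u}-\dot x_u|\le D(t,u,\tilde u)+\Lambda_u(t)\,|x_{\tilde u}-x_u| .
$$

Gronwall's inequality, applied to $t\mapsto\int_0^t|\dot x_{\tilde u}-\dot x_u|$, gives (3). In particular $\|x_u-\hat x\|_\infty\le c\theta\le\rho$, so the projection has no effect.

2. Write $x:=x_u$ and $\tilde x:=x_{\tilde u}$. By the product rule for $\phi^\top(\tilde x-x)$, the expression between the bars in (4) equals $\int_0^T\phi^\top(R_1+R_2)\,dt$, where

$$
\begin{aligned}
R_1&:=\big[G_0(t,\tilde x,\tilde u)-G_0(t,\tilde x,u)\big]-\big[G_0(t,\hat x,\tilde u)-G_0(t,\hat x,u)\big],\\
R_2&:=G_0(t,\tilde x,u)-G_0(t,x,u)-\nabla_xG_0(t,\hat x,\hat u)(\tilde x-x).
\end{aligned}
$$

Both $x$ and $\tilde x$ stay within $c\varepsilon$ of $\hat x$. The mean value inequality and (3) give

$$
|R_1|\le c\varepsilon\,D(t,u,\tilde u),\qquad|R_2|\le\big(D(t,u,\hat u)+\psi_\varepsilon(t)\big)\,c\,d(u,\tilde u),
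$$

where

$$
\psi_\varepsilon(t):=\max_{|\xi-\hat x(t)|\le c\varepsilon}|\nabla_xG_0(t,\xi,\hat u)-\nabla_xG_0(t,\hat x,\hat u)| .
$$

Thus (4) holds with $\chi(\varepsilon):=c\|\phi\|_\infty(2\varepsilon+\|\psi_\varepsilon\|_1)$. Since $\psi_\varepsilon\le2\Lambda$ and $\psi_\varepsilon\to0$ pointwise, dominated convergence gives $\chi(\varepsilon)\to0$. $\square$

We can now prove the theorem of Dempe and Mehlitz. In its statement, $F_0,f,h,K,H$ and their derivatives are evaluated at $(\hat x(T),\hat y(T))$, and $\nabla^2_{yx}$ denotes the mixed Hessian of size $m\times n$. Indices and transposes in conditions 4 and 5 follow [4, formula (34)].

**Theorem 3.1** (*Maximum Principle*)
Let $(\hat x,\hat u,\hat y,\hat v)$ be a local optimal solution of (1), for instance a local $W_{1,1}$-minimizer, and let (L) hold. Then there are $\phi\in W^n_{1,1}$, $\hat z\in\mathbb S^{k,+}$, $\hat\lambda\in\mathbb R^l$, $\alpha\in\mathbb R^m$, $\gamma\in\mathbb R^s$, $\delta\in\mathbb R^l$, $\sigma\in\mathbb R$ and non-negative $\tau\in\mathbb R$, $\beta\in\mathbb R^r$, $\eta\in\mathbb R^k$ with the following properties.

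1. *Non-triviality:* $(\tau,\beta,\eta,\alpha,\gamma,\delta,\sigma)\neq0$.
2. *Adjoint condition:* for almost every $t$,
$$
-\dot\phi(t)^\top=\phi(t)^\top\nabla_xG_0(t,\hat x(t),\hat u(t)).
$$
3. *Weierstrass condition:* for almost every $t$,
$$
\phi(t)^\top G_0(t,\hat x(t),\hat u(t))=\max_{\omega\in\mathbb R^p}\phi(t)^\top G_0(t,\hat x(t),\omega).
$$
4. *Transversality condition:*
$$
-\phi(T)=\tau\nabla_xF_0^\top+\Big(\sum_{i=1}^k\hat z_i\nabla^2_{yx}f_i+\sum_{j=1}^l\hat\lambda_j\nabla^2_{yx}h_j\Big)^{\!\top}\alpha+\nabla K^\top\beta+\nabla H^\top\gamma+\nabla_xh^\top\delta .
$$
5. *Multiplier conditions:*
$$
\begin{aligned}
0&=\tau\nabla_yF_0^\top+\sum_{i=1}^k\hat z_i\nabla^2_{yy}f_i\,\alpha+\nabla_yh^\top\delta,\\
0&=\nabla_yf\,\alpha-\eta+\sigma\mathbf e,\\
0&=\nabla_yh\,\alpha .
\end{aligned}
$$
6. *Complementarity:* $K^\top\beta=0$ and $\hat z^\top\eta=0$.
7. *Lower level optimality:* $\nabla_yf^\top\hat z+\nabla_yh^\top\hat\lambda=0$.

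Moreover, $(\hat z,\hat\lambda)$ may be any pair in $\mathbb S^{k,+}\times\mathbb R^l$ that satisfies condition 7.

*Proof* Condition 7 is the equation $Q(\hat a,\hat w)=0$, by which $(\hat z,\hat\lambda)$ was chosen in Section 2.

*Step 1: the multipliers.* For integers $\nu>2/\theta$ put

$$
P_\nu(a,w):=\operatorname{dist}\big(\Phi(a,w)+\nu^{-2}\mathbf e_1,\,C\big).
$$

Consider the function $(u,w)\mapsto P_\nu(x_u(T),w)$ on the complete space $U\times\{w\mid|w-\hat w|\le\theta\}$ with the sum metric. It is continuous by (3), positive by Corollary 2.1, and equal to $\nu^{-2}$ at $(\hat u,\hat w)$. Lemma 1.1 gives $(u_\nu,w_\nu)$ within distance $1/\nu$ of $(\hat u,\hat w)$ such that, with $a_\nu:=x_{u_\nu}(T)$,

$$
P_\nu(x_u(T),w)-P_\nu(a_\nu,w_\nu)\ge-\tfrac1\nu\big(d(u,u_\nu)+|w-w_\nu|\big)
\tag{5}
$$

on the whole space. By (3), $a_\nu\to\hat a$.

We have $\operatorname{dist}(\zeta,C)=|\zeta^+|$, where $\zeta^+$ arises from $\zeta$ by replacing the negative entries among the first $1+r+k$ by zero. Outside $C$ this function is differentiable with gradient $\zeta^+/|\zeta^+|$. Let $\mu_\nu$ be this unit vector at $\zeta=\Phi(a_\nu,w_\nu)+\nu^{-2}\mathbf e_1$. Pass to a subsequence along which $u_\nu\to\hat u$ almost everywhere and

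$$
\mu_\nu\to\mu=:(\tau,\beta,\eta,\alpha,\gamma,\delta,\sigma).
$$

Then $|\mu|=1$ and $\tau,\beta,\eta\ge0$. If an entry of $K(\hat a)$ or of $-\hat z$ is negative, the corresponding entry of $\mu_\nu$ vanishes for large $\nu$. This proves conditions 1 and 6.

*Step 2: variation of $w$.* Put $L:=\mu^\top\Phi$. Then

$$
\nabla P_\nu(a_\nu,w_\nu)=\mu_\nu^\top\nabla\Phi(a_\nu,w_\nu)\to\nabla L(\hat a,\hat w).
$$

Since $|w_\nu-\hat w|<\theta$, inequality (5) with $u=u_\nu$ gives $|\nabla_wP_\nu(a_\nu,w_\nu)|\le1/\nu$. Hence $\nabla_wL(\hat a,\hat w)=0$. The $b$-, $z$- and $\lambda$-parts of this equation are the three lines of condition 5, because $\nabla^2_{yy}h_j=0$.

By (L), the linear equation in condition 2 has an integrable coefficient. Let $\phi$ be its solution with $-\phi(T)=\nabla_aL(\hat a,\hat w)^\top$. Written out, this terminal value is condition 4.

*Step 3: variation of $u$.* The vectors $g_\nu:=\nabla_aP_\nu(a_\nu,w_\nu)^\top$ tend to $-\phi(T)$. Fix $\nu$, and let $u\in L_1^p$ satisfy $d(u,u_\nu)\le1/\nu$. Then $d(u,\hat u)\le2/\nu<\theta$, and $\Delta:=x_u(T)-a_\nu$ satisfies $|\Delta|\le c\,d(u,u_\nu)$. If $d(u,u_\nu)$ is small enough, (5) and the differentiability of $P_\nu$ give

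$$
-\tfrac1\nu d(u,u_\nu)\le P_\nu(a_\nu+\Delta,w_\nu)-P_\nu(a_\nu,w_\nu)\le g_\nu^\top\Delta+\tfrac1\nu d(u,u_\nu).
$$

Hence $\phi(T)^\top\Delta\le\big(c|\phi(T)+g_\nu|+2/\nu\big)d(u,u_\nu)$. Put

$$
\kappa_\nu:=c|\phi(T)+g_\nu|+2/\nu+\chi(2/\nu),
$$

so that $\kappa_\nu\to0$. By (4), all $u$ with sufficiently small $d(u,u_\nu)$ satisfy

$$
\int_0^T\big[\mathcal H(t,u)-\mathcal H(t,u_\nu)-\kappa_\nu D(t,u,u_\nu)\big]dt\le0 .
\tag{6}
$$

It follows that, for each $\omega\in\mathbb R^p$,

$$
\mathcal H(t,\omega)-\mathcal H(t,u_\nu(t))\le\kappa_\nu D(t,\omega,u_\nu(t))\quad\text{for almost every }t .
\tag{7}
$$

Indeed, suppose that this inequality fails on a set of positive measure. Since $D$ is finite, that set has subsets $S$ of positive measure for which $\int_SD(t,\omega,u_\nu)\,dt$ is arbitrarily small. The control equal to $\omega$ on such a set $S$ and to $u_\nu$ elsewhere violates (6).

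Outside one null set, (7) holds for all $\nu$ and all $\omega\in\mathbb Q^p$, and $u_\nu(t)\to\hat u(t)$. Letting $\nu\to\infty$ gives $\mathcal H(t,\omega)\le\mathcal H(t,\hat u(t))$ for all $\omega\in\mathbb Q^p$. By continuity this extends to all $\omega\in\mathbb R^p$, which is condition 3. $\square$

The next example shows that (L) cannot be dropped. This is so even for global solutions, and even if condition 1 is written as in [4], where $\phi\ne0$ also counts as non-trivial.

**Example 3.1**
Let $n=p=k=2$ and $m=q=l=r=s=1$. For the leader take

$$
G_0(t,x,u)=(-u_1^2x_1,\ u_2),\quad x_0=0,\quad F_0(a,b)=a_1,\quad K\equiv-1,\quad H(a)=a_2 .
$$

For the follower take $A=0$, $B=1$, $M=0$, $y_0=0$, $f\equiv0$ and $h(a,b)=b$. All standing assumptions hold.

Along every trajectory $x_1^2$ is non-increasing, so $x_1\equiv0$. Hence every feasible point is globally optimal. One such point is given by $\hat x=0$, $\hat y=0$, $\hat v=0$ and the integrable control $\hat u(t)=((T-t)^{-1/2},0)$. Here $\Lambda(t)=1/(T-t)$, so (L) fails.

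Suppose that conditions 2–6 hold at this point. Condition 2 shows that $(T-t)\phi_1(t)$ is constant. It vanishes at $T$, so $\phi_1\equiv0$. Condition 3 forces $\phi_2\equiv0$, and condition 4 then gives $\tau=\gamma=0$. Condition 5 gives $\delta=0$, $\alpha=0$ and $\eta=\sigma\mathbf e$. Finally, condition 6 gives $\beta=0$ and $\sigma=\hat z^\top\eta=0$. Thus $\phi$ and all the multipliers in condition 1 vanish. $\square$

**Remark 3.1**
We did not need the scalarization theorem [4, Theorem 2.1], but its proof can also be condensed. It concerns the problem $\min\{F(x,y)\mid x\in\Omega,\ y\in\Psi_{we}(x)\}$ in Banach spaces, where the follower minimizes convex functions $f_i(x,\cdot)$ over a convex set $\Gamma(x)$. The scalarized problem has the additional variable $z\in\mathbb S^{k,+}$ and the constraint $y\in\Psi(x,z):=\operatorname{argmin}_{\Gamma(x)}z^\top f(x,\cdot)$. The theorem makes three assertions about a feasible pair $(\bar x,\bar y)$:

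- it is a global solution if and only if some, equivalently every, feasible triple $(\bar x,\bar y,z)$ is one,
- if it is a local solution, then so is every feasible triple $(\bar x,\bar y,z)$,
- the converse holds if $\Psi$ is closed at all points of $\{\bar x\}\times\mathbb S^{k,+}$.

Separating $f(x,y)$ from the open convex set $f(x,\Gamma(x))+(0,\infty)^k$ shows that $\Psi_{we}(x)\subseteq\bigcup_z\Psi(x,z)$, and the reverse inclusion is immediate. So the feasible pairs are the projections of the feasible triples, which gives the first assertion.

Now let $V$ be the set of feasible triples with value below $F(\bar x,\bar y)$. As $\mathbb S^{k,+}$ is compact, the closure of the projection of $V$ is the projection of $\overline V$. Thus $(\bar x,\bar y)$ fails to be a local solution exactly when some triple $(\bar x,\bar y,z)$ lies in $\overline V$. A feasible triple of this form lies in $\overline V$ exactly when it is not a local solution, which gives the second assertion. Closedness of $\Psi$ makes every triple $(\bar x,\bar y,z)\in\overline V$ feasible, which gives the third.

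This is the compactness argument of [4] in topological form. A general treatment of such implicit variables is given in [1].
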